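# Exploratory Grasping: A Counting Proof that BORGES Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Exploratory Grasping, a robot learns to pick up an unknown object by repeatedly grasping and dropping it. Danielczuk et al. proposed BORGES, which runs a separate no-regret bandit algorithm in each stable pose, and showed that its average regret vanishes. Their argument treats four matters separately: optimality of the greedy policy, recurrence of the poses, learning within each pose, and convergence of the pose distribution. We derive the theorem from one linear equation, obtained by counting arrivals at each pose. The proof is self-contained and uses no limit theorem for Markov chains. It also removes two hypotheses: toppling probabilities need not be small, and landing probabilities need not be positive. The same equation gives a finite-time regret bound.

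## 1 Introduction

Bandit algorithms let a robot improve its grasps on a difficult object by trial and error. When the object has several stable poses, a natural strategy is to give each pose its own learner. This is the BORGES algorithm of Danielczuk et al. [1]. The learners interact, because the outcome of a grasp affects which learner acts next. The main theorem of [1], Theorem 5.1 there, says that BORGES is nevertheless asymptotically optimal.

We handle this interaction by counting. The object arrives at a pose in one of three ways:

- it is dropped after a success;
- a grasp fails where the best grasp would also have failed;
- a grasp fails where the best grasp would have succeeded.

Adding these contributions gives a linear equation for the pose frequencies of any policy. The equation shows that avoidable failures can only lower the success rate, and that all policies with few avoidable failures have the same long-run statistics. Both the optimal policy and BORGES have few.

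Our contributions are (1) a short, complete proof of the main theorem of [1], for the regret exactly as defined there, (2) the removal of its assumptions on toppling and landing probabilities, and (3) an explicit bound on the regret of BORGES in terms of the regret of its bandit algorithm.

## 2 Related Work

The model, the algorithm and the theorem are due to Danielczuk et al. [1], whose proof is the only earlier one we know. They split the regret into a within-pose term and a term comparing two pose distributions. They then rely on four claims:

1. The greedy policy is optimal, which is argued informally from a bound on toppling.
2. BORGES visits every pose infinitely often.
3. Each learner's average reward converges when evaluated at its random number of visits.
4. Convergence of these rewards forces the pose distribution of the learning process to converge.

In contrast, we never need claims 2 and 3, and we read greedy optimality and the limiting pose distribution off a single equation. Fu et al. [2] extend BORGES to large sets of grasps and evaluate the extension experimentally.

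Other work studies bandit learners whose actions move a state. Kash et al. [3] place a learner in each state of a discounted Markov decision process (MDP), assuming fast mixing and slowly changing learners. We need neither assumption. Closest in spirit, Yang et al. [4] show for bandits with abandonment that the best arm is always optimal, and they write regret as a sum of gaps along the learner's own trajectory. For average reward, such decompositions go back at least to Burnetas and Katehakis [5], and our equation (7) is one of them.

Our tools are classical. Balance equations for empirical frequencies under arbitrary policies are studied by Altman and Shwartz [6] and by Mannor and Tsitsiklis [7]. The matrix $M$ below is the fundamental matrix of an absorbing chain [8]. Sampling a bandit's randomness in advance and running one learner per context are standard devices [9]. What we add is the observation that the balance equation of this problem, written in terms of avoidable failures, proves the whole theorem.

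## 3 Exploratory Grasping: Problem Statement

We recall the model of [1] (Section 3.1), state the one assumption we keep (Section 3.2), and give the objective (Section 3.3).

### 3.1 Exploratory Grasping as an MDP

The object has stable poses $1,\dots,N$, and each pose $s$ has a finite set $\mathcal A_s$ of grasps. At time $t$ the robot sees the pose $s_t$ and chooses $a_t\in\mathcal A_{s_t}$. Given the history so far, the grasp succeeds with probability $\phi_{s_t,a_t}$.

- After a success, the reward is $r_t=1$ and $s_{t+1}$ is drawn from the landing distribution $\lambda$.
- After a failure, the reward is $r_t=0$ and $s_{t+1}$ is drawn from the toppling distribution $\delta_{s_t}=(\delta_{s_t,s'})_{s'}$, which includes the chance of staying put.

The initial pose is arbitrary. Policies may be randomized and may depend on the history. Distributions are row vectors, $e_s$ is the point mass at $s$, and $\mathbf 1$ is the all-ones column vector.

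### 3.2 Assumptions

Write $\phi_s^*=\max_{a\in\mathcal A_s}\phi_{s,a}$.

**Assumption 3.1. Graspability:** There is an $\epsilon>0$ such that $\phi_s^*\ge\epsilon$ for every pose $s$.

The analysis in [1] makes this assumption. It also requires $\lambda_s>0$ for all $s$, and $\delta_{s,s'}\le\epsilon\lambda_{s'}$ for all $s\ne s'$. We use neither condition.

### 3.3 Learning Objective

The expected average reward of a policy $\pi$ is
$$J(\pi,T)=\frac1T\,\mathbb E\sum_{t=1}^T r_t .$$
Let $\pi^*$ be any stationary policy maximizing $\lim_{T\to\infty}J(\pi,T)$. The *greedy* policy always plays, in pose $s$, a fixed grasp with success probability $\phi_s^*$. We do not assume that $\pi^*$ is greedy.

## 4 Analyzing the Exploratory Grasping MDP

This section states the equation on which the argument rests. Proofs are collected in Section A of the supplementary material.

**Definition 4.1. Waiting for a Success:** Let $Q$ be the matrix whose row $s$ is $(1-\phi_s^*)\delta_s$, and set
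$$M=I+Q+Q^2+\cdots=(I-Q)^{-1},\qquad m=M\mathbf 1,\qquad \mu=\lambda m .$$

The matrix $Q$ is nonnegative with row sums at most $1-\epsilon$. Hence the series converges and $1\le m_s\le1/\epsilon$. Intuitively, $m_s$ is the expected number of attempts the greedy policy needs to succeed from pose $s$, and $\mu$ is that number after a drop.

**Definition 4.2. Empirical Frequencies:** For a policy and a horizon $T$, let $\Delta_t=\phi^*_{s_t}-\phi_{s_t,a_t}\ge0$ and
$$x=\frac1T\sum_{t=1}^T e_{s_t},\qquad y=\frac1T\sum_{t=1}^T r_t,\qquad w=\frac1T\sum_{t=1}^T\Delta_t\,\delta_{s_t}.$$

Thus $x$ lists the pose frequencies, $y$ is the success rate, and $\mathbb E y=J(\pi,T)$. The nonnegative vector $w$ measures the arrivals caused by avoidable failures. We write $o(1)$ for a random scalar or vector whose expected $\ell_1$ norm tends to $0$ as $T\to\infty$.

**Lemma 4.1.** *Under every policy,*
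$$x=(y\lambda+w)M+o(1).\tag{1}$$

In words, each drop and each avoidable failure starts a run of visits, and $M$ counts the visits in such a run.

## 5 Asymptotic Optimality of BORGES

BORGES keeps an independent copy of a bandit algorithm $\mathcal B$ for each pose. Copy $s$ chooses the grasp, and observes the reward, exactly when the object is in pose $s$. Call the resulting policy $\pi^{\mathcal B}$.

Suppose copy $s$ were run alone on the Bernoulli bandit with means $(\phi_{s,a})_a$, choosing grasps $a^s_1,a^s_2,\dots$. Its expected regret after $n$ rounds would be
$$\rho_s(n)=\mathbb E\sum_{i=1}^n\big(\phi_s^*-\phi_{s,a_i^s}\big).$$
That $\mathcal B$ is *no-regret* means $\rho_s(n)/n\to0$ for each $s$. We assume nothing else about $\mathcal B$.

**Definition 5.1** ([1, Definition 5.1]). For a policy $\pi$, let $p_T(s)=\mathbb E x_s$ be the distribution of poses seen up to time $T$. Let $\bar r_s$ be the average reward over the visits to $s$ up to time $T$, with $\bar r_s=0$ if there are none. Put
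$$V(\pi,T)=\sum_{s=1}^N p_T(s)\,\mathbb E[\bar r_s].$$
The average regret of BORGES is
$$\mathbb E\big[\mathcal R^{\mathcal B}(T)\big]=V(\pi^*,T)-V(\pi^{\mathcal B},T).$$

**Theorem 5.1.** *Under Assumption 3.1, for every no-regret bandit algorithm $\mathcal B$,*
$$\lim_{T\to\infty}\mathbb E\big[\mathcal R^{\mathcal B}(T)\big]=0 .$$

This is the main theorem of [1] with two hypotheses removed. Sections A.1 and A.2 contain its entire proof. Keeping track of the error term in Lemma 4.1 also bounds the usual reinforcement learning regret.

**Theorem 5.2.** *Under Assumption 3.1, the greedy policy has long-run average reward $1/\mu$, and no policy does better. Moreover, for every $T\ge1$,*
$$\frac1\mu-J(\pi^{\mathcal B},T)\le\frac{1+\sum_{s}\rho_s(T)}{\epsilon\mu T}.$$

Since $\mu\ge1$, this bound is uniform over all landing and toppling distributions.

The toppling bound in [1] was introduced to rule out an optimal policy that fails on purpose to reach a better pose. Theorem 5.2 shows that this never raises the long-run reward. The best grasp topples the object in the same way when it fails, and it may succeed instead. This agrees with the experiments of [1], where BORGES performs well on objects that violate the bound.

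Theorem 5.1 also remains true if Assumption 3.1 is replaced by the irreducibility assumption of [1], namely that some stationary policy induces an irreducible chain on the poses (Section A.4). This allows poses that can be left only by toppling.

## 6 Future Work

A natural next step is to let toppling depend on the grasp, which calls for a different algorithm. For example, take two poses with $\lambda=(\frac12,\frac12)$, and let every grasp in pose 2 succeed. In pose 1, let one grasp succeed with probability $\frac1{10}$ and never topple the object, and let another always fail and topple it into pose 2. The greedy policy earns $2/11$ per step, while failing on purpose earns $2/3$. It would be useful to know how much dependence on the grasp independent bandit learners can tolerate.

---

# Supplementary Material

Sections A.1 and A.2 prove the main theorem. Sections A.3 and A.4 prove the two extensions and are not needed for it.

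## A Proofs

### A.1 Proof of Lemma 4.1

Condition on the history up to and including the choice of $a_t$. The grasp fails with probability $(1-\phi^*_{s_t})+\Delta_t$, so $s_{t+1}$ has distribution $\phi_{s_t,a_t}\lambda+e_{s_t}Q+\Delta_t\delta_{s_t}$. Hence the vectors
$$Z_t=e_{s_{t+1}}-r_t\lambda-e_{s_t}Q-\Delta_t\delta_{s_t}$$
are martingale differences, with $\|Z_t\|_2\le\|Z_t\|_1\le3$. By orthogonality, their average $\bar Z$ over $t\le T$ satisfies $\mathbb E\|\bar Z\|_2^2\le9/T$. Averaging the definition of $Z_t$ gives
$$x(I-Q)=y\lambda+w+\bar Z+\frac{e_{s_1}-e_{s_{T+1}}}{T}.\tag{2}$$
The last two terms are $o(1)$. Multiplying on the right by $M$ gives (1). ∎

### A.2 Proof of Theorem 5.1

We show that $V\to1/\mu$ for every policy with $w=o(1)$, and then that $\pi^*$ and $\pi^{\mathcal B}$ are such policies. Summing the coordinates of (1) gives, under every policy,
$$1=\mu y+wm+o(1).\tag{3}$$

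**Policies with $w=o(1)$.** For such a policy, (3) gives $y=1/\mu+o(1)$. Then (1) gives $x=\lambda M/\mu+o(1)$. Since $y=\sum_s x_s\bar r_s$ and $0\le\bar r_s\le1$,
$$|V(\pi,T)-\mathbb Ey|=\Big|\,\mathbb E\sum_s(\mathbb Ex_s-x_s)\,\bar r_s\Big|\le\mathbb E\|x-\mathbb Ex\|_1\to0.\tag{4}$$
So $J(\pi,T)$ and $V(\pi,T)$ both tend to $1/\mu$.

**The optimal policy.** The greedy policy has $w=0$, so its average reward tends to $1/\mu$. Therefore $\lim_T J(\pi^*,T)\ge1/\mu$. Since $w\ge0$ and $m\ge\mathbf 1$, taking expectations in (3) under $\pi^*$ gives
$$\mathbb E\|w\|_1\le\mathbb E[wm]=1-\mu J(\pi^*,T)+o(1).\tag{5}$$
The right side has limit at most $0$, so $w=o(1)$.

**BORGES.** In advance, let each copy of $\mathcal B$ play its own bandit forever, independently of the others, and record its list of grasps and rewards. On the $i$th visit to pose $s$, use entry $i$ of list $s$, and draw the next pose from $\lambda$ or $\delta_s$ according to the reward. The history depends only on the pose draws and the entries already read, so this process has the law of BORGES.

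By time $T$, at most the first $T$ entries of each list have been read. All gaps $\phi_s^*-\phi_{s,a}$ are nonnegative, so
$$\mathbb E\|w\|_1=\frac1T\,\mathbb E\sum_{t=1}^T\Delta_t\le\frac1T\sum_{s=1}^N\mathbb E\sum_{i=1}^T\big(\phi_s^*-\phi_{s,a_i^s}\big)=\sum_{s=1}^N\frac{\rho_s(T)}{T}\to0.\tag{6}$$

Thus $V(\pi^*,T)$ and $V(\pi^{\mathcal B},T)$ both tend to $1/\mu$, and their difference tends to $0$. ∎

### A.3 Proof of Theorem 5.2

Multiply (2) on the right by $m$ and take expectations. Since $(I-Q)m=\mathbf 1$ and $\mathbb E\bar Z=0$, every policy satisfies
$$1-\mu J(\pi,T)=\mathbb E[wm]+\frac{\mathbb E[m_{s_1}-m_{s_{T+1}}]}{T}.\tag{7}$$
The last term has absolute value at most $1/(\epsilon T)$, and $0\le wm\le\|w\|_1/\epsilon$.

The lower bound on $wm$ gives $\limsup_T J(\pi,T)\le1/\mu$ for every policy. The greedy policy attains this value because it has $w=0$. The upper bound on $wm$, combined with (6), gives the inequality for BORGES. ∎

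### A.4 Proof of Theorem 5.1 under Irreducibility Alone

If $\phi_s^*=0$ for every $s$, then all rewards vanish and so does the regret. Suppose instead that some pose has $\phi_s^*>0$. Sections A.1 and A.2 use Assumption 3.1 only to ensure that $\sum_kQ^k$ converges, so it suffices to check this.

Fix a pose $s$. In the irreducible chain, take a shortest path of positive probability from $s$ to the set $\{u:\phi_u^*>0\}$. Let $k\le N-1$ be its length and $u$ its endpoint. Every grasp fails in the poses before $u$, so the rows of the chain at those poses equal the rows of $Q$. Hence $(Q^k)_{s,u}>0$. Since $Q$ is substochastic,
$$(Q^N\mathbf 1)_s\le(Q^{k+1}\mathbf 1)_s=\sum_v(Q^k)_{s,v}(1-\phi_v^*)\le1-(Q^k)_{s,u}\,\phi_u^*<1 .$$
Every row sum of $Q^N$ is therefore below $1$, and the series converges. ∎
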